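# NON-UNIQUENESS FOR QUASI-VARIATIONAL INEQUALITIES WITH A GRADIENT CONSTRAINT ON THE TIME DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the heat equation under the constraint $|\nabla u_t|\le\rho(u)$, a model state system in singular optimal control. In one space dimension its solution is unique for every positive, bounded Lipschitz function $\rho$. In every smooth bounded planar domain, and in balls of every higher dimension, uniqueness fails for every non-constant $\rho$ of this kind that is of class $C^2$. If $\rho'(0)\neq0$, a continuum of solutions issues from $u_0=0$ under a force that is arbitrarily small in $W^{1,2}(0,T;H^{-1})\cap L^2(0,T;L^2)$. The proof makes the constraint active along tightly wound spirals, which amplify the difference of two solutions at an unbounded rate.

*AMS Subject Classification:* 35K86, 35A02, 49J40.
*Keywords:* quasi-variational, doubly nonlinear, gradient constraint, non-uniqueness, singular optimal control.

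## 1 Introduction

Our subject is the uniqueness of solutions to a doubly nonlinear quasi-variational inequality.

Let $\Omega\subset\mathbb R^N$ be a bounded smooth domain, and put $H:=L^2(\Omega)$, $V:=H^1_0(\Omega)$. Let $\rho:\mathbb R\to[\rho_*,\rho^*]$ have Lipschitz constant $L_\rho$, where $\rho_*>0$. Given $\tau_0\ge0$, $u_0\in V$ and $f\in L^2(0,T;H)$, a solution is a function $u\in W^{1,2}(0,T;V)$ with $u(0)=u_0$ such that, for a.a. $t$,

$$
\begin{cases}
u'(t)\in K(u(t)):=\{z\in V\ ;\ |\nabla z|\le\rho(u(t))\ \text{a.e. in }\Omega\},\\
\tau_0(u',u'-z)+(\nabla u,\nabla(u'-z))\le(f,u'-z),\quad\forall z\in K(u(t)).
\end{cases}\tag{1.1}
$$

N. Kenmochi–K. Shirakawa–N. Yamazaki [7, 8, 9] developed an existence and control theory for a class of inclusions containing (1.1). Their controls range over

$$\mathcal F_M:=\{f\ ;\ |f|_{W^{1,2}(0,T;V^*)}\le M,\ |f|_{L^2(0,T;H)}\le M\}.$$

They treat the control problem as singular, minimizing over all states that belong to a control. For (1.1), which is problem (6.4) of [9] with $a=1$ and $g=0$, their reason is that the available uniqueness criterion does not apply. No example for this problem is given in [9], and we know of none elsewhere. The question is delicate when $\tau_0>0$, because the problem becomes well-posed as soon as the argument of $\rho$ is frozen [9, Proposition 6.3].

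Uniqueness and its failure for doubly nonlinear inclusions were studied by P. Colli–A. Visintin [3], and for rate-independent quasi-variational inequalities by M. Brokate–P. Krejčí–H. Schnabel [2]. For constraints on $\nabla u$ rather than $\nabla u'$, see F. Miranda–J. F. Rodrigues–L. Santos [10] and the survey [12]. In that setting uniqueness is known for bounds independent of $u$, and in special quasi-variational cases such as that of M. Hintermüller–C. N. Rautenberg [6]. One might therefore expect uniqueness for (1.1) when $\rho$ is smooth and $L_\rho$ is small.

We prove the following.

**(a)** If $N=1$, the solution is unique for all $\tau_0\ge0$ and all data (Theorem 2.1).

**(b)** Let $\tau_0>0$, and let $\Omega$ be planar or a domain of revolution. Every non-constant $\rho\in C^2$ admits data with a continuum of solutions. If $\rho'(0)\ne0$, one can take $u_0=0$ and $f\in\mathcal F_M$, for any $M>0$ (Theorem 5.1).

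Statement (b) leaves open the case $\tau_0=0$, general domains with $N\ge3$, and the Navier–Stokes type problem of [9]. We do not claim that our force is bounded.

The mechanism is as follows. Where a reference solution saturates the constraint, a small perturbation $w$ is forced to satisfy $e\cdot\nabla w'\approx\rho'w$, with $e$ the direction of the reference gradient. If the lines of $e$ join into a spiral of pitch $h$, this relation is integrated over a length of order $1/h$. Hence $w'$ can be as large as $w/h$. Two crossing spirals feed each other, and we let $h\to0$ as $t\downarrow0$.

Chaining infinitely many steps toward an initial time is a classical device in counterexamples to unique continuation (cf. A. Pliś [11]). Fluxes along gradient lines come from the Monge–Kantorovich problem (cf. L. C. Evans–W. Gangbo [4]). We also use a logarithmic estimate of Brezis–Gallouet type [1].

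Section 2 collects facts on solvability and proves (a). Section 3 constructs the forces, and Section 4 proves that they amplify perturbations. Section 5 proves (b), and Section 6 draws consequences.

**Notation.** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $|x|_\infty:=\max(|x_1|,|x_2|)$ on $\mathbb R^2$. A subscript $\varepsilon$ or $\ell$ on a function denotes convolution with a standard mollifier of that radius.

## 2 Solvability of (1.1) and the one-dimensional case

Let $\tau_0>0$. Let $b\in C(\overline\Omega\times[0,T])$ be Lipschitz in $t$, with values in $[\rho_*/2,2\rho^*]$. Denote by $P(b;f,u_0)$ the problem (1.1) with $\rho(u)$ replaced by $b$. It has exactly one solution [9, Proposition 6.3].

**Lemma 2.1.** *Let $s_k\to0$. Suppose that $b_k\to b$ uniformly, $f_k\to f$ in $L^2(0,T;H)$, and $u_{0,k}\to u_0$ in $V\cap C(\overline\Omega)$. Let $u_k$ solve $P(b_k;f_k,u_{0,k})$ from the initial time $s_k$, and put $u_k=u_{0,k}$ before $s_k$. Then $u_k$ converges uniformly to the solution of $P(b;f,u_0)$.*

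*Proof.* By the constraint, the functions $u_k-u_{0,k}$ are equi-Lipschitz in $(x,t)$. Along a subsequence, $u_k\to u$ uniformly and weakly in $W^{1,2}(0,T;V)$, and $|\nabla u'|\le b$.

Let $z\in L^2(0,T;V)$ with $|\nabla z|\le b$. Then $\theta_kz$ is admissible for $u_k$, for suitable $\theta_k\to1$. Integrate the inequality over $(s_k,T)$, using $(\nabla u_k,\nabla u_k')=\frac12\frac d{dt}\|\nabla u_k\|^2$. Weak lower semicontinuity gives the integrated inequality for $u$, which localizes in time. The limit is unique, so the whole sequence converges. □

The next lemma uses Tonelli's delay argument; part (II) is of Kneser type.

**Lemma 2.2.** *Let $\tau_0>0$, $u_0\in V\cap C(\overline\Omega)$ and $f\in L^2(0,T;H)$.*

(I) *Problem (1.1) has a solution. If $\Omega$, $u_0$ and $f$ are invariant under a group of orthogonal maps, it has an invariant solution.*

(II) *If (1.1) has two solutions, it has a continuum of solutions.*

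*Proof.* (I) Put $u(t)=u_0$ for $t<0$. Solve the problem with the bound $b=\rho(u(t-1/k))$ successively on intervals of length $1/k$. These solutions inherit the invariance, by uniqueness. A subsequence converges uniformly, and Lemma 2.1 identifies its limit as a solution.

(II) Let $u^0,u^1$ be solutions that differ at $(x_*,t_*)$. Put $e^i_k(t):=\rho(u^i(t))-\rho(u^i(t-1/k))$, which tends to zero uniformly. For $\theta\in[0,1]$, solve successively with

$$b=\rho(u(t-1/k))+(1-\theta)e_k^0+\theta e_k^1 .$$

By Lemma 2.1 the solution depends continuously on $\theta$. It equals $u^0$ for $\theta=0$ and $u^1$ for $\theta=1$. Thus every value between $u^0(x_*,t_*)$ and $u^1(x_*,t_*)$ is attained at $(x_*,t_*)$. Fix such a value and let $k\to\infty$ as in (I). □

**Theorem 2.1.** *Let $\Omega=(0,l)$ and $\tau_0\ge0$. The difference $w=u_1-u_2$ of two solutions with the same force satisfies*

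$$|w_x(t)|_{L^1}\le e^{L_\rho lt}\,|w_x(0)|_{L^1}.$$

*In particular, (1.1) has at most one solution.*

*Proof.* Fix a time at which both inequalities hold. Write $f=-F_x$, $q_i=\partial_xu_i'$ and $\rho_i=\rho(u_i)$. Let $S_i$ be a primitive in $x$ of $\tau_0u_i'$, and put $\xi_i:=S_i+F-\partial_xu_i$.

By (1.1), $q_i$ maximizes $\int\xi_iq\,dx$ subject to $|q|\le\rho_i$ and $\int q\,dx=0$. Absorb the Lagrange multiplier of the last condition into $S_i$. Then $q_i=\rho_i\operatorname{sgn}\xi_i$ wherever $\xi_i\ne0$.

Put $S:=S_1-S_2$. Where $w_x>S$ we have $\xi_1<\xi_2$, so $\xi_1<0$ or $\xi_2>0$. In both cases $w_x'=q_1-q_2\le|\rho_1-\rho_2|$. Likewise $w'_x\ge-|\rho_1-\rho_2|$ where $w_x<S$. For $\Phi(p):=\sqrt{p^2+k^2}$ we obtain

$$
\begin{aligned}
\frac d{dt}\int\Phi(w_x)&=\int\big(\Phi'(w_x)-\Phi'(S)\big)w_x'-\tau_0\int\Phi''(S)|w'|^2\\
&\le2\int|\rho_1-\rho_2|\le L_\rho l\,|w_x|_{L^1}.
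\end{aligned}
$$

Let $k\to0$ and apply Gronwall's lemma. □

## 3 Spiral forces

From now on we suppose the following.

**(Assumption (A))**

- (A1) $\tau_0>0$ and $u_0\in C^2(\overline\Omega)\cap V$.
- (A2) Either $N=2$, or $N\ge3$ and $\Omega$ and $u_0$ are invariant under all orthogonal maps that fix the $x_1$-axis pointwise.
- (A3) $u_0$ equals a constant $u_*$ on a non-empty open set, $\rho$ is $C^2$ near $u_*$, and $\rho'(u_*)\ne0$.

### 3.1 Normalization

Rescaling time, we may take $\tau_0=1$. Replace $u$ by $\pm(u-u_0)$ and $f$ by $\pm(f+\Delta u_0)$. The initial datum is then zero. Near a point $x_0$ the bound depends on the new unknown alone, and for the right choice of sign its derivative at zero is a number $\beta_0>0$.

If $N\ge3$, we take $x_0$ off the axis and consider only invariant functions. We regard them as functions of two variables, namely $x_1$ and the distance from the axis. Integrals then carry a smooth weight $\varpi$, normalized by $\varpi(x_0)=1$, and $\Delta=\varpi^{-1}\operatorname{div}(\varpi\nabla\,\cdot)$. If $N=2$, put $\varpi=1$.

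For a large integer $n$, put $r=r_n:=n^{-8}$ and change variables by

$$x=x_0+r\tilde x,\qquad t=t_0+r^2\tilde t,\qquad u=r^3\tilde u,\qquad f=r\tilde f. \tag{3.1}$$

We use these variables, without tildes, until the end of Section 4. The inequality keeps its form, with $(v_1,v_2)=\int v_1v_2\varpi\,dx$. On $\mathcal Q:=[-20,20]^2$ we have $\varpi=1+O(r)$. On $\mathcal Q$ the bound is a function $\rho_n(u)$ satisfying

$$\rho_n'(v)=\beta\,(1+O(r^3))\quad\text{for bounded }v,\qquad\beta:=\beta_0r^3. \tag{3.2}$$

Constants $L>1$, $\Gamma_*>0$ and a large $\gamma$ will be fixed in Section 5. Put

$$\delta:=L^{-n},\quad\nu:=\delta^{1/2},\quad\tau:=n^{-4},\quad h:=\frac{2\beta}\gamma,\quad\varepsilon:=h^2\tau^{3/2},\quad T_*:=\frac{9\Gamma_*}\gamma .$$

Thus $h$ is of order $n^{-24}$. Constants $C$, and the symbols $O(\cdot)$ and $o(1)$, may depend on the data and on these fixed parameters, but they are uniform as $n\to\infty$. We call a quantity *negligible* if it is $O(\delta^c)$ for some $c>0$. It remains negligible after multiplication by any power of $n$.

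### 3.2 Two frames

A *frame* consists of a Cartesian coordinate system, an interval $I$, and the set $\{|x|_\infty\in I\}$ in those coordinates. We use two frames.

- Frame A has the standard coordinates and $I=[4,5]$.
- Frame B has its origin at $(9/2,0)$, its axes turned through a right angle, and $I=[1,2]$.

Fix a frame, and let $I_d$ be the $d$-neighbourhood of $I$. On the square $\{|x|_\infty=Y\}$, let $\sigma=1$ on the sides $x_1=\pm Y$ and $\sigma=-1$ on the other two. For $v\in L^2(\mathcal Q)$ define $Z[v]$ on $I_{1/2}$ by

$$\frac{d}{dY}Z[v]=\frac18\oint_{|x|_\infty=Y}\sigma v\,ds,\qquad\int_IZ[v](Y)\,Y\,dY=0. \tag{3.3}$$

The map $Z:L^2(\mathcal Q)\to H^1(I_{1/2})$ is bounded. Consider the operator that sends $v$ to the function equal to $Z[v](|x|_\infty)$ on the frame and to zero elsewhere. We denote it by $\mathcal A$ for frame A and by $\mathcal B$ for frame B.

**Lemma 3.1.** *We have $\mathcal A^2=\mathcal B^2=0$. Moreover, there are $W\in L^2(\mathcal Q)$ and a bounded linear functional $\lambda$ on $L^2(\mathcal Q)$ such that*

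$$\mathcal A\mathcal Bv=\lambda(v)W\quad\text{for all }v,\qquad\lambda(W)>0 .$$

*Proof.* The first claim follows from $\oint\sigma\,ds=0$.

For each frame put $\bar Y:=\int_IY^2dY/\int_IY\,dY$. Let $W_A$ and $W_B$ equal $|x|_\infty-\bar Y$ on the respective frame and zero elsewhere. The corresponding numbers $k_A,k_B$, defined as $\int_I(Y-\bar Y)\,dY$, are negative.

In standard coordinates the frames intersect in the two squares $[4,5]\times\{1\le|x_2|\le2\}$. They cross there at right angles, and $\sigma=1$ for both. Let $v$ be supported in one frame and have the profile $F(Y)$ there. For the other frame, the right side of the first equation in (3.3) is then the constant $\frac14\int F\,dY$.

Hence $\mathcal A$ maps the range of $\mathcal B$ into multiples of $W:=W_A$, and $\mathcal A\mathcal BW=\frac1{16}k_Ak_BW$. □

### 3.3 The spiral

In the coordinates of a frame, put $e_j:=(\cos\frac{j\pi}2,\sin\frac{j\pi}2)$ for $j\in\mathbb Z/4\mathbb Z$. The $j$-th *sector* is

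$$\{|s-h|\le y\},\qquad y:=x\cdot e_j,\quad s:=x\cdot e_{j+1}.$$

Outside an $O(h)$-neighbourhood of the origin the sectors tile the plane. We call their common edges *ridges*. From now on $\sigma:=(-1)^j$ on the $j$-th sector. Define

$$\psi^h:=\max\Big\{\min\big(x_2-\tfrac h2,\ x_1+\tfrac h2\big),\ \min\big(-x_2-\tfrac h2,\ -x_1+\tfrac h2\big)\Big\},$$

$$\psi:=\max\{-E,\min(E,\psi^h)\},\qquad E:=(13-|x|_\infty)^+.$$

The function $\psi$ is piecewise affine and supported in the interior of $\mathcal Q$, with $|\nabla\psi|\in\{0,1\}$. On the part of a sector where $|x|_\infty\le6$, it equals $\sigma(s-h/2)$.

Near the frame we use the coordinates

$$Y:=y+\frac h2\,\frac{s-h}y,\qquad\theta:=2j+\frac{s-h}y\in\mathbb R/8\mathbb Z .$$

They are continuous across the ridges, since $y$ increases by $h$ from one sector to the next. They are uniformly bi-Lipschitz, and differ by $O(h)$ from the coordinates obtained for $h=0$. Direct differentiation gives

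$$\partial_s=\frac1y\Big(\partial_\theta+\frac h2\partial_Y\Big),\qquad\nabla\psi\cdot\nabla=\sigma\partial_s,\qquad dx=y\,dY\,d\theta. \tag{3.4}$$

Put $d:=\gamma^{-1/2}$. Choose a cutoff $0\le\eta\le1$ with $|\nabla\eta|\le C/\varepsilon$ such that:

- $\eta=0$ outside $\{Y\in I_{d/2}\}$, and within distance $\varepsilon$ of the ridges;
- $\eta=1$ at those points of $\{Y\in I\}$ whose distance from the ridges is at least $2\varepsilon$.

On the support of $\eta$ we have $\nabla\psi_\varepsilon=\nabla\psi$.

### 3.4 The reference solution

Let $\Theta$ be the $8$-periodic function with $\Theta(0)=0$ whose derivative interpolates linearly the values $0,1,1,0,-\frac12,-\frac12,0$ at the points $0,1,2,3,4,7,8$. Let $k$ be a non-negative integer with

$$\Gamma:=\gamma k\tau\le\Gamma_* .$$

Put $\vartheta(t):=\tau\Theta(t/\tau)$ on $[0,8k\tau]$, and $\vartheta:=0$ on the remainder of $[0,T_*]$. We divide $[0,T_*]$ into three parts.

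- The *pulses* are $P_j:=[(8j+1)\tau+\nu,\ (8j+2)\tau-\nu]$, for $0\le j<k$.
- The *rest intervals* consist of the times at distance at least $2\nu$ from every pulse.
- All other times are *transition times*. Their total length is negligible.

Let $\chi(t):=(1-\nu^{-1}\operatorname{dist}(t,\bigcup_jP_j))^+$. Then $\vartheta'=1$ where $\chi>0$. On rest intervals, $\chi=0$ and $|\vartheta'|\le1-\nu$.

Picard iteration gives a solution $U(a,t)$ of $U=\int_0^a\int_0^t\rho_n(U)$. On the range needed below, it is bounded in $C^2$ uniformly in $n$, and $|U_a|+|U_{aa}|\le C|t|$. Define

$$\bar u:=U(\psi_\varepsilon,\vartheta),\qquad f:=\bar u'-\Delta\bar u-\delta\chi\bar m\,\varpi^{-1}\operatorname{div}(\eta\nabla\psi),\qquad\bar m:=\gamma^2/h. \tag{3.5}$$

We call this construction a *block* for the given frame.

**Lemma 3.2.** *The function $\bar u$ solves (1.1) with the force $f$, and both vanish at the ends of the block. In the original variables, uniformly in $k$,*

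$$\int\big(|f|_H^2+|f'|_{V^*}^2\big)\,dt\le Cn^{-2}, \tag{3.6}$$

*where the integral is taken over the block.*

*Proof.* We have

$$\nabla\bar u'=\vartheta'\rho_n(\bar u)\nabla\psi_\varepsilon, \tag{3.7}$$

so the constraint holds. For admissible $z$, the left side of (1.1) minus the right side equals

$$-\delta\chi\bar m\int\eta\,\big(\rho_n(\bar u)-\nabla\psi\cdot\nabla z\big)\,dx\le0.$$

For $N\ge3$ the same computation, carried out in $\Omega$, covers test functions that are not invariant.

The last term of $f$ and its time derivative are negligible. Since $\psi$ has a bounded number of affine pieces, $\|\Delta\psi_\varepsilon\|^2\le C/\varepsilon$. Hence $\|f\|^2\le C\tau^2/\varepsilon$ in the variables (3.1). In the original variables this contributes at most $Cr^6\tau^2/\varepsilon\le C\tau^{1/2}=Cn^{-2}$.

In the original variables we also have $|\bar u''|\le C/(r\tau)$ and $|\nabla\bar u'|\le C$, on a set of measure $O(r^2)$ and during a time $O(r^2)$. Therefore $\int|f'|^2_{V^*}\,dt\le Cr^2/\tau^2=Cn^{-8}$. □

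## 4 Amplification of perturbations

The following proposition is the main step. We state it for frame A; it holds in the same way for frame B, with $\mathcal B$ in place of $\mathcal A$.

**Proposition 4.1.** *Given $\Gamma_*,R_0>0$, there is $C_0$ such that the following holds for all $L>1$, all $\gamma\ge C_0$, and all sufficiently large $n$. Let $u=\bar u+\delta w$ solve (1.1) on $[0,T_*]$ with the force (3.5), and suppose that*

$$|\nabla u(0)|\le r^{-2},\qquad\|w(0)\|\le R_0,\qquad\|\nabla w(0)\|^2\le2\gamma^{7/8}.$$

*Then*

$$\|w(T_*)-w(0)-\Gamma\mathcal Aw(0)\|\le C_0\gamma^{-1/16},\qquad\|\nabla w(T_*)\|^2\le\|\nabla w(0)\|^2+C_0\gamma^{3/4}.$$

In this section, $C_0$ denotes constants that depend only on $\Gamma_*$ and $R_0$. Put $\zeta:=w'$. Let $c_0$ bound the norms of $\mathcal A$ and $\mathcal B$ for all large $n$, and put $R:=(1+c_0\Gamma_*)R_0+1$. Let $[0,t_*]$ be the largest subinterval of $[0,T_*]$ on which

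$$\|w\|\le R,\qquad\|\nabla w\|^2\le\gamma,\qquad\int_0^t\|\zeta\|^2\le\gamma^2. \tag{4.1}$$

All estimates below are made on $[0,t_*]$.

Call $\zeta^*\in V$ *admissible* at time $t$ if $\bar u'+\delta\zeta^*$ satisfies the constraint belonging to $u(t)$. By (1.1) and (3.5), every admissible $\zeta^*$ satisfies

$$(\zeta,\zeta-\zeta^*)+(\nabla w,\nabla(\zeta-\zeta^*))\le\chi\bar m\int\eta\,\nabla\psi\cdot\nabla(\zeta-\zeta^*)\,dx. \tag{4.2}$$

On the support of $\eta$, define the *deficits*

$$D:=\frac{\rho_n(u)-\nabla\psi\cdot\nabla u'}\delta,\qquad D^*:=\frac{\rho_n(u)-\nabla\psi\cdot\nabla(\bar u'+\delta\zeta^*)}\delta .$$

Both are non-negative, and $\nabla\psi\cdot\nabla(\zeta-\zeta^*)=D^*-D$.

We first need a pointwise bound on $w$. The constraint gives $|\nabla w|\le Cn^{16}/\delta$. For $p:=2+1/n$ it follows from (4.1) that

$$\int_{\mathcal Q}|\nabla w|^p\,dx\le|\nabla w|_{L^\infty}^{1/n}\int_{\mathcal Q}|\nabla w|^2dx\le C.$$

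Morrey's inequality, with the dependence on $p$ given by [5, Lemmas 7.12 and 7.16], yields

$$\operatorname{osc}_Sw\le Cn\,|\nabla w|_{L^p(S)}\quad\text{for every square }S\subset\mathcal Q. \tag{4.3}$$

Together with (3.2), this gives

$$|w|\le Cn,\qquad\rho_n(u)-\rho_n(\bar u)=\delta\beta\,\big(w+O(n^{-2})\big)\quad\text{on }\mathcal Q. \tag{4.4}$$

### 4.1 A test function with small deficit

**Lemma 4.1.** *At a.a. times of a pulse there is an admissible $\zeta^*$ with*

$$\int\eta D^*dx\le\frac{C\beta}n,\qquad\|\zeta^*-\gamma\mathcal Aw\|\le C_0\gamma^{3/4},\qquad\|\nabla\zeta^*\|\le C_0\gamma^{5/4}.$$

*Proof.* **Step 1: the set where $w$ oscillates.** Put $\ell:=n^{-12}$, and cover a neighbourhood of the support of $\psi_\varepsilon$ by grid squares $S$ of side $\ell$. Call $S$ *bad* if $\operatorname{osc}_{3S}w>1/n$. By (4.3), there are at most $Cn^{2p}\le Cn^4$ bad squares. Off these squares, $|w-w_\ell|\le1/n$. Moreover $|\nabla w_\ell|\le Cn/\ell$.

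Let $B\subset\mathbb R$ be the $\varepsilon$-neighbourhood of the image of the bad squares under $\psi$. Since $\psi$ is $1$-Lipschitz, $|B|\le Cn^{-8}$. With a large constant $C_1$, put

$$g:=C_1\big(n^{-1}+n\,1_B\big),\qquad G(a):=\int_0^ag .$$

**Step 2: transport along the spiral.** Let $x^0(Y,\theta)$ be the point that has coordinates $(Y,\theta)$ when $h=0$. Put $q:=\sigma Yw_\ell(x^0)$, and let $\bar q(Y)$ be its mean in $\theta$. By (3.3), $\bar q=dZ[w_\ell]/dY$. Define

$$\zeta^\sharp:=\gamma Z[w_\ell](Y)+\beta\int_0^\theta(q-\bar q)\,d\theta' .$$

This is a single-valued Lipschitz function on $\{Y\in I_{1/2}\}$. Since $\gamma h/2=\beta$, formula (3.4) gives

$$\nabla\psi\cdot\nabla\zeta^\sharp=\beta\,\big(w_\ell+O(hn/\ell)\big)=\beta\,\big(w_\ell+O(n^{-11})\big). \tag{4.5}$$

Choose cutoffs $\omega_1(Y),\omega_2(Y)$ with values in $[0,1]$ and derivatives bounded by $2/d$. We require that $\omega_i=1$ on $I_{id}$ and $\omega_i=0$ outside $I_{(i+1)d}$. Put

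$$\zeta^\flat:=\omega_2\zeta^\sharp-\beta n^2(1-\omega_1)\psi-\beta G(\psi),\qquad\zeta^*:=(\zeta^\flat)_\varepsilon .$$

The function $\zeta^\flat$ has compact support, and $|\nabla\zeta^\flat|\le Cn$.

**Step 3: admissibility.** By (3.4), $\nabla\psi\cdot\nabla\omega_i=O(h)$. Hence, at points where $|\nabla\psi|=1$,

$$\nabla\psi\cdot\nabla\zeta^\flat=\beta\big(w_\ell+O(n^{-11})-n^2(1-\omega_1)-g(\psi)\big)\quad\text{on }\{Y\in I_{2d}\}, \tag{4.6}$$

and $\nabla\psi\cdot\nabla\zeta^\flat\le\beta(Cn-n^2)$ elsewhere.

Let $|x'-x|\le\varepsilon$ and $|\nabla\psi(x')|=1$. If $x$ lies in a bad square, then $\psi(x')\in B$. For large $C_1$ we therefore have, in every case,

$$\nabla\psi(x')\cdot\nabla\zeta^\flat(x')\le\beta\,\big(w(x)-n^{-1}\big).$$

With $c:=\rho_n(\bar u(x))$, this and (4.4) imply

$$|c\nabla\psi(x')+\delta\nabla\zeta^\flat(x')|\le c+\delta\beta\big(w(x)-n^{-1}\big)+C\delta^2n^2\le\rho_n(u(x)).$$

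Where $\nabla\psi(x')=0$, the left side vanishes. By (3.7), $\nabla(\bar u'+\delta\zeta^*)(x)$ is an average of these vectors over $x'$. Thus $\zeta^*$ is admissible.

**Step 4: the estimates.** Within distance $\varepsilon$ of a point in the support of $\eta$, the vector $\nabla\psi$ is constant and $\omega_1=1$. So (4.4) and (4.6) give, on that support,

$$D^*\le\beta\big(|w-w_\ell|+Cn^{-1}+(g(\psi))_\varepsilon\big).$$

In each sector $\psi$ is a Cartesian coordinate, so the integral of $g(\psi)$ near the frame is $O(1/n)$. Also $|w-w_\ell|_{L^2}\le C\ell$ there. This proves the first estimate.

The function $\zeta^\flat$ differs from $\gamma\omega_2Z[w](Y)$ by $o(1)$ in $H^1$, and $|Z[w]|_{H^1}\le C_0$. The set $\{Y\in I_{3d}\setminus I\}$ has area at most $C_0d$. Hence

$$\|\zeta^*-\gamma\mathcal Aw\|\le C_0\gamma d^{1/2}+o(1),\qquad\|\nabla\zeta^*\|\le C_0\gamma d^{-1/2}+o(1).$$

Since $d=\gamma^{-1/2}$, the proof is complete. □

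### 4.2 The flux along the spiral

Let $a_j$ be the initial time of the pulse $P_j$, and put $Z_j:=Z[w(a_j)]$. Define

$$m_j(Y):=-\frac{2\gamma}h\int_{\min I}^YZ_j(Y')\,Y'\,dY'\quad(Y\in I),\qquad m_j:=0\ \text{ otherwise}.$$

By (3.3), $m_j$ is Lipschitz. Also $|m_j|\le C_0\gamma/h\le\bar m$. Integration by parts with (3.4) gives

$$\int m_j\,\partial_sv\,dx=(\xi_j,v),\qquad\xi_j:=\gamma\,1_I(Y)Z_j(Y)\frac{Y}{y\varpi}. \tag{4.7}$$

By (4.1), $\|w(t)-w(a_j)\|\le\gamma\tau^{1/2}$ on $P_j$. Therefore

$$\|\xi_j-\gamma\mathcal Aw(t)\|=o(1)\quad\text{on }P_j. \tag{4.8}$$

The part of the flux that lies near the ridges is the functional

$$\mathcal P_j(v):=\int(1-\eta)\,m_j\,\partial_sv\,dx .$$

It satisfies three bounds:

$$|\mathcal P_j(v)|\le n^C\|v\|,\qquad|\mathcal P_j(v)|\le C\tau^{3/4}\|\nabla v\|,\qquad|\mathcal P_j(v)|\le Cn^{-12}\big(\|v\|+\|\Delta v\|\big). \tag{4.9}$$

The first follows from (4.7) and an integration by parts in $\int\eta m_j\partial_sv\,dx$. For the others, note that $(1-\eta)m_j$ is bounded by $C/h$ and supported on a set of area $O(\varepsilon)$. Apply Hölder's inequality, together with the interior estimate $|\nabla v|_{L^4}\le C(\|v\|+\|\Delta v\|)$ for the third bound.

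We must sum $\mathcal P_j(w)$ over about $1/\tau$ pulses, and (4.9) alone is too weak for this. The next lemma exploits the smoothing that occurs between pulses.

**Lemma 4.2.** *Let $[s_1,s_2]\subset[0,t_*]$ be a rest interval of length at least $\tau/2$. Then, for each of the functionals $\mathcal P_j$,*

$$|\mathcal P_j(w(s_2))|\le Cn^{-8},\qquad|\mathcal P_j(w(s_1))|\le Cn^{-8}+C\tau^{3/4}\Big(\int_{s_1}^{s_2}\|\zeta\|^2\Big)^{1/2}.$$

*Proof.* Put $\mathcal R:=\zeta-\Delta w\in V^*$. By (3.7) and (4.4), every $\zeta^*\in V$ with $|\nabla\zeta^*|\le c\delta^{-1/2}$ is admissible on a rest interval, for some $c>0$. So (4.2) gives

$$\sup_{z\in V,\ |\nabla z|\le1}|\langle\mathcal R,z\rangle|\le-C\delta^{1/2}\langle\mathcal R,\zeta\rangle .$$

The time integral of $-\langle\mathcal R,\zeta\rangle$ is at most $\frac12\|\nabla w(s_1)\|^2\le C$.

Let $J$ be the spectral projection of the Dirichlet operator $-\Delta$ onto the eigenvalues at most $\Lambda:=\delta^{-1/(4N+4)}$. Elliptic regularity in $\Omega$ gives $|\nabla Jz|_{L^\infty}\le n^C\Lambda^N\|z\|$. Consequently $\Lambda\int_{s_1}^{s_2}\|J\mathcal R\|\,dt$ is negligible.

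Put $v:=Jw$ and $v^0(t):=e^{(t-s_1)\Delta}v(s_1)$. Since $v'-\Delta v=J\mathcal R$, the norms $\|v-v^0\|$ and $\|\Delta(v-v^0)\|$ are negligible, uniformly in time. So is $\|w-v\|\le\Lambda^{-1/2}\|\nabla w\|$. By the first bound in (4.9), we may therefore replace $w$ by $v^0$ in $\mathcal P_j$.

The first claim now follows from $\|\Delta v^0(s_2)\|\le C/\tau$ and the third bound in (4.9).

For the second, test $v'-\Delta v=J\mathcal R$ with $\Delta v$. This gives $\int\|\Delta v\|^2\le\int\|\zeta\|^2$ up to a negligible term, and the same then holds for $v^0$. By the spectral theorem,

$$\|\nabla(v^0(s_1)-v^0(s_2))\|^2\le\|\nabla v^0(s_1)\|^2-\|\nabla v^0(s_2)\|^2=2\int_{s_1}^{s_2}\|\Delta v^0\|^2 .$$

Apply the second bound in (4.9) to this difference, and use the first claim. □

### 4.3 Proof of Proposition 4.1

Put $\xi:=\gamma\mathcal Aw$ on pulses and $\xi:=0$ at all other times. We estimate

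$$\mathcal E(t):=\frac12\|\zeta-\xi\|^2+\frac12\frac d{dt}\|\nabla w\|^2 .$$

*On rest intervals*, the choice $\zeta^*=0$ in (4.2) gives $\mathcal E\le0$.

*At transition times*, $\zeta^*=-n^2\bar u'$ is admissible by (4.4). Since $D\ge0$, inequality (4.2) gives $\mathcal E\le n^C$. The contribution of these times is therefore negligible.

*On a pulse $P_j$*, take $\zeta^*$ from Lemma 4.1. Subtract (4.7), with $v=\zeta-\zeta^*$, from (4.2):

$$
\begin{aligned}
&(\zeta-\xi_j,\zeta-\zeta^*)+(\nabla w,\nabla(\zeta-\zeta^*))\\
&\qquad\le\int\eta\,(\bar m-\sigma m_j)(D^*-D)\,dx-\mathcal P_j(\zeta)+\mathcal P_j(\zeta^*).
\end{aligned}
$$

Here $0\le\bar m-\sigma m_j\le2\bar m$ and $D\ge0$. The integral is thus at most $C\bar m\beta/n=o(1)$. Also $\mathcal P_j(\zeta^*)=o(1)$ by (4.9). Using Lemma 4.1, (4.1), (4.8) and Young's inequality, we find

$$\mathcal E\le C_0\gamma^{7/4}-\frac d{dt}\mathcal P_j(w)\quad\text{on }P_j. \tag{4.10}$$

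Integrate over $[0,t]$, where $t\le t_*$. The pulses have total length at most $\Gamma_*/\gamma$. The last term of (4.10) produces the values of $\mathcal P_j(w)$ at the ends of $P_j\cap[0,t]$.

Every such end, except possibly the last, lies within $2\nu$ of a rest interval covered by Lemma 4.2. Moving it to that interval changes $\mathcal P_j(w)$ negligibly, by (4.1) and (4.9). The last end contributes $O(\tau^{3/4})$. As $k\le C/\tau$, the Cauchy–Schwarz inequality bounds the sum of all these terms by

$$Ckn^{-8}+C\tau^{3/4}k^{1/2}\gamma+o(1)=o(1).$$

We conclude that

$$\int_0^t\|\zeta-\xi\|^2+\|\nabla w(t)\|^2\le\|\nabla w(0)\|^2+C_0\gamma^{3/4}. \tag{4.11}$$

Since $t\le9\Gamma_*/\gamma$, it follows that

$$\Big\|w(t)-w(0)-\int_0^t\xi\Big\|\le C_0\gamma^{-1/16}.$$

Apply $\mathcal A$ to the function inside the norm. Since $\mathcal A\xi=0$ by Lemma 3.1, we get $\|\mathcal Aw(t)-\mathcal Aw(0)\|\le C_0\gamma^{-1/16}$. Let $\Gamma(t)$ be $\gamma$ times the total length of the pulses in $[0,t]$. Then

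$$\|w(t)-w(0)-\Gamma(t)\mathcal Aw(0)\|\le C_0\gamma^{-1/16}. \tag{4.12}$$

Estimate (4.11) also gives $\int_0^t\|\zeta\|^2\le C_0\gamma$. For large $\gamma$, all three inequalities in (4.1) are therefore strict, so $t_*=T_*$. Finally, $\Gamma(T_*)-\Gamma$ is negligible. Thus (4.11) and (4.12) prove the proposition. □

## 5 Non-uniqueness for (1.1)

We can now state and prove the main result.

**Theorem 5.1.** *Suppose that (A) holds, and let $T,M>0$. There is $\tilde f\in\mathcal F_M$ such that problem (1.1), with initial datum $u_0$ and force $-\Delta u_0+\tilde f$, has a continuum of solutions. Two of these solutions differ at a sequence of times tending to zero.*

*Proof.* We use the normalization of Subsection 3.1.

**Step 1: choice of the constants.** Take $W$ and $\lambda$ from Lemma 3.1, and put $\lambda_0:=\lambda(W)$. The weights tend to $1$ uniformly on $\mathcal Q$. So there is $\kappa>0$ such that, for all large $n$, the condition $\|v-W\|\le\kappa$ implies

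$$v\ne0,\qquad\lambda_0/2\le\lambda(v)\le2\lambda_0 .$$

For such $v$, put $\Gamma_v:=(L/\lambda(v))^{1/2}$. Then $\Gamma_v\le\Gamma_*:=(2L/\lambda_0)^{1/2}$, and

$$(\mathrm{Id}+\Gamma_v\mathcal A)(\mathrm{Id}+\Gamma_v\mathcal B)v=LW+v+\Gamma_v(\mathcal A+\mathcal B)v. \tag{5.1}$$

Fix $L\ge4$ so large that the last two terms together have norm at most $\kappa L/4$. Next fix $R_0$ with $(1+c_0\Gamma_*)\|v\|+1\le R_0$ for all such $v$. Choose $W_0\in C_c^\infty(\operatorname{int}\mathcal Q)$ with $\|W_0-W\|\le\kappa$ for all large $n$.

Now fix $\gamma$ so large that Proposition 4.1 applies, that $\|\nabla W_0\|^2\le\gamma^{7/8}$ for all large $n$, and that

$$C_0\gamma^{3/4}\le\gamma^{7/8},\qquad(2+c_0\Gamma_*)\,C_0\gamma^{-1/16}\le\min(1,\kappa L/4).$$

Finally, fix a large $n_0$.

**Step 2: one stage.** In the original variables, put $t_n:=2T_*\sum_{i\ge n}r_i^2$. *Stage $n$* occupies $[t_{n+1},t_n]$. It consists of a block for frame B followed by a block for frame A, with the same number $k=k_n$ of pulses.

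Suppose that at the start of stage $n$, in its own variables, $w=u/\delta$ satisfies

$$\|w-W\|\le\kappa,\qquad\|\nabla w\|^2\le\gamma^{7/8}. \tag{5.2}$$

Suppose also that $|\nabla u|\le1$ in the original variables throughout the stage. Choose $k_n:=\lfloor\Gamma_w/(\gamma\tau)\rfloor$, so that $\Gamma=\Gamma_w-o(1)$. Continue $u$ through the stage by Lemma 2.2(I).

Apply Proposition 4.1 to the two blocks in turn, and use (5.1). At the end of the stage we obtain

$$\|w/L-W\|\le\kappa/2+o(1),\qquad\|\nabla w\|^2\le3\gamma^{7/8}.$$

Passing to the variables of stage $n-1$ divides $w$ by $L$. It also applies a dilation and a scalar factor, both of which tend to $1$. Dilations act continuously on the fixed function $W$ in $L^2$. Hence (5.2) holds at the start of stage $n-1$, provided that $n\ge n_0$ and $n_0$ is large.

**Step 3: passage to the limit.** For $K\ge n_0$, start at the time $t_{K+1}$ with $w=W_0$ in the variables of stage $K$. Run the stages $K,K-1,\dots,n_0$. Put the force equal to zero outside $[t_{K+1},t_{n_0}]$, and continue the solution to the time $T$. Denote the resulting force and solution by $f^K$ and $u^K$.

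The initial values tend to zero in $W^{1,\infty}$ in the original variables. The constraint therefore gives $|\nabla u^K|\le1$ up to the time $t_{n_0}$, if $n_0$ is large. So Step 2 applies at every stage.

Each integer $k_n$ ranges over a finite set that is independent of $K$. By a diagonal argument, we may assume that each $k_n$ is eventually constant as $K\to\infty$. Join the blocks with these limiting values, and extend by zero after $t_{n_0}$. This defines a force $\tilde f$ and a function $\bar u$ on $[0,T]$.

By Lemma 3.2, $\bar u$ is a solution with force $\tilde f$ and initial value zero. Since the force vanishes at the ends of each block, (3.6) gives

$$|\tilde f|^2_{L^2(0,T;H)}+|\tilde f|^2_{W^{1,2}(0,T;V^*)}\le C\sum_{n\ge n_0}n^{-2}.$$

For large $n_0$, we have $t_{n_0}\le T$ and $\tilde f\in\mathcal F_M$, also after the normalization is undone. The same bound shows that $f^K\to\tilde f$ in $L^2(0,T;H)$.

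Extend $u^K$ constantly before $t_{K+1}$. These functions are equi-Lipschitz, so a subsequence converges uniformly to some $u$. By Lemma 2.1, $u$ is a solution with force $\tilde f$ and initial value zero.

The first inequality in (5.2) passes to the limit at each fixed stage. Therefore

$$u(t_{n+1})\ne0=\bar u(t_{n+1})\quad\text{for all }n\ge n_0 .$$

Lemma 2.2(II) now provides a continuum of solutions. □

## 6 Applications

### 6.1 Classification of the well-posed constraints

**Corollary 6.1.** *Let $\tau_0>0$, and suppose in addition that $\rho\in C^2(\mathbb R)$. Let $\Omega$ be an interval, a smooth bounded planar domain, or a ball in $\mathbb R^N$. Then (1.1) has at most one solution for all $u_0\in V$ and $f\in L^2(0,T;H)$ if and only if $N=1$ or $\rho$ is constant.*

*Proof.* Sufficiency follows from Theorem 2.1 and from uniqueness for $P(b;f,u_0)$.

Conversely, let $N\ge2$ and $\rho'(u_*)\ne0$. Choose $u_0\in C_c^\infty(\Omega)$ equal to $u_*$ on an open set, and radial if $\Omega$ is a ball. Then Theorem 5.1 applies. □

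Thus, in these domains with $N\ge2$, neither further smoothness of $\rho$ nor smallness of its Lipschitz constant can restore uniqueness for a genuinely quasi-variational constraint.

### 6.2 Singular optimal control

Let $\mathcal S(f)$ be the set of solutions of (1.1) with force $f$ and $u_0=0$.

**Corollary 6.2.** *Suppose that (A) holds with $u_0=0$.*

(I) *For every $M>0$, there is $f\in\mathcal F_M$ for which $\mathcal S(f)$ is uncountable.*

(II) *The forces with uncountable $\mathcal S(f)$ are dense in $L^2(0,T;H)$.*

*Proof.* Assertion (I) is contained in Theorem 5.1.

For (II), let $f\in L^2(0,T;H)$. On a short interval $[0,T']$, replace $f$ by a force of small norm given by Theorem 5.1. The new force is as close to $f$ as we wish. Each of its solutions on $[0,T']$ extends to $[0,T]$ by Lemma 2.2(I). □

Under these assumptions, the control-to-state map of (1.1) is multi-valued on every $\mathcal F_M$. This justifies the singular formulation of [8, 9] for this model, even for arbitrarily small controls. In one space dimension, by contrast, Theorem 2.1 shows that the control problem for (1.1) is of standard type.
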